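# Boosted Fitted Q-Iteration with Polynomial Error Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns additive models of the action-value function, such as those built by Boosted Fitted Q-Iteration (B-FQI). The finite-sample bound of Tosatto et al. (2017) requires only a finite one-step concentrability coefficient $C$, but it grows exponentially with the number of iterations, and hence with the horizon $H$. Under the same assumption, and with $\kappa=C^2-|\mathcal A|$, we prove two results: (1) regression errors are amplified by at most $\sqrt{|\mathcal A|}\,H^{1+\kappa/2}$, however many iterations are run; (2) a fully corrective fit of the additive model estimates a realizable optimal value function to accuracy $\varepsilon$ from $\tilde O(H^{\lfloor\kappa\rfloor+3}/\varepsilon^2)$ samples, without Bellman completeness. For $\kappa\ge1$, no algorithm can improve the horizon exponent of either our estimation term or our approximation term. The fully corrective fit is computationally demanding, so we also give a polynomial bound for a least-squares variant under a weak learning assumption with arbitrary edge.

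## 1. Introduction

Value-based Reinforcement Learning (RL) methods turn a control problem into a sequence of regression problems. Their analysis must account for the approximation and estimation errors of each regression, and for the way these errors propagate. Propagation is delicate because the errors are measured under the data distribution $\mu$, and the Bellman operator need not be a contraction in that norm.

B-FQI (Tosatto et al., 2017) adds to the current estimate a fit of its Bellman residual, taken from a function space $\mathcal F$. The main result of that paper (Theorem 7) bounds the error of iteration $k$ by

$$\|\epsilon_k\|_\mu^2\le 4\inf_{f\in\mathcal F}\|f-\varrho_k^*\|_\mu^2+4(1+L)^2\sum_{i<k}L^{2i}\sum_{j<k}\|\epsilon_j\|_\mu^2+\tilde O\Big(\frac{B_k^4V}{n}\Big).\tag{1}$$

Here $\varrho_k^*$ is the residual of exact value iteration, $B_k$ bounds the regression targets, $V$ measures the capacity of $\mathcal F$, $n$ is the number of samples per iteration, and $L=\gamma C$.

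The assumptions behind (1) are mild. In particular, $\mathcal F$ need not be closed under the Bellman operator. However, unrolling the recursion multiplies the first error by at least $4^k\max(1,L)^{k(k-1)}$, and $k$ must be at least of order $H=1/(1-\gamma)$. The accompanying convergence result requires $L<1$, which forces $\gamma<|\mathcal A|^{-1/2}$. Powers of $L$ also appear in the earlier analysis of Farahmand & Precup (2012).

Polynomial guarantees have been obtained under other assumptions. Most combine Bellman completeness with multi-step concentrability (Munos & Szepesvári, 2008; Chen & Jiang, 2019; Xie & Jiang, 2020), a setting whose horizon dependence was settled by Xi & Xie (2026). Without completeness, multi-step concentrability is not sufficient (Foster et al., 2022). Xie & Jiang (2021) need only realizability, but they assume uniformly bounded transition density ratios and obtain the rate $N^{-1/4}$ from $N$ samples. For policy evaluation, van der Laan & Kallus (2025) replace completeness by estimated occupancy weights, and Xia & Wainwright (2022) analyze boosting on reversible chains. As far as we know, no polynomial guarantee was available under the assumptions of (1).

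This paper provides one and shows that its degree is optimal. The **idea** is that an error can be amplified by a factor $H$ only in a region that retains the process for about $H$ steps, and each such region uses up one unit of $C^2$. We first turn this observation into a propagation bound for any approximate value iteration scheme, including B-FQI. We then derive finite-sample bounds for two variants of B-FQI, and conclude with lower bounds.

## 2. Definitions

We consider a discounted Markov Decision Process (MDP) with measurable state space $\mathcal X$, finite action set $\mathcal A$, kernel $P$ and discount $\gamma\in(0,1)$. Rewards are scaled to lie in $[-1,1]$ and have mean $r$, so values lie in $[-H,H]$. A transition $(X,A,R,X')$ is generated by drawing $(X,A)\sim\mu$ and then $(R,X')$ from the MDP. All transitions are independent. We write $\mu(dx,a)=\nu(dx)\pi_b(a|x)$.

**Norms and Operators.** We denote the $L_2(\mu)$ and $L_1(\mu)$ norms by $\|\cdot\|_\mu$ and $\|\cdot\|_{1,\mu}$. The symbol $\mathbb E$ integrates over a fresh transition, and $\mathbb E_N$ averages over a sample of size $N$. Let

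$$(MQ)(x)=\max_aQ(x,a),\qquad (Pv)(x,a)=\int v(y)P(dy|x,a),\qquad T^*Q=r+\gamma PMQ.$$

The operator $PM$ is monotone, subadditive and positively homogeneous. The fixed point of $T^*$ is $Q^*$, and $Q^\pi$ is the action-value function of a policy $\pi$. On a transition we set $\hat T^*Q=R+\gamma MQ(X')$. The Bellman residual and its empirical version are $\varrho_Q=T^*Q-Q$ and $\tilde\varrho_Q=\hat T^*Q-Q(X,A)$. The residuals of value iteration are $\varrho_k^*=(T^*)^{k+1}0-(T^*)^k0$, and $\|\varrho_k^*\|_\infty\le\gamma^k$.

Truncation to $[-B,B]$ is denoted by $\beta_B$, and $V\ge1$ bounds the VC dimension of the subgraphs of $\mathcal F$. Suprema over function classes are assumed measurable. The symbol $\lesssim$ hides absolute constants. We often use $(u-t)_+\le u^2/(4t)$ for $t>0$.

**Definition 1.** (Farahmand, 2011) Let

$$c(x,a)=\sup_{y,a'}\frac1{\pi_b(a'|y)}\frac{dP(\cdot|x,a)}{d\nu}(y).$$

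The *one-step concentrability coefficient* is $C=C_{\mu\to\infty}=(\mathbb Ec)^{1/2}$.

We assume $C<\infty$ throughout. Bounding a maximum over actions by a sum gives

$$PMf\le c\,\mathbb Ef\qquad\text{for every }f\ge0.\tag{2}$$

By Jensen's inequality and (2), $T^*$ is $L$-Lipschitz in $\|\cdot\|_\mu$, with $L=\gamma C$.

In every state some action has $\pi_b\le1/|\mathcal A|$, and densities integrate to one, so $c\ge|\mathcal A|$. We define

$$\kappa=C^2-|\mathcal A|\ge0,\qquad \Lambda=\frac{|\mathcal A|\,H^{\lfloor\kappa\rfloor+1}}{1-\gamma\{\kappa\}}\le|\mathcal A|\,H^{\kappa+1},\tag{3}$$

where $\{\kappa\}$ is the fractional part of $\kappa$.

The function $c$ may be unbounded. For example, with one action, $X'\sim\mathcal N(X/2,1)$ and $\mu=\mathcal N(0,2)$, we have $c(x)=\sqrt2e^{x^2/8}$ and $C^2=2$.

## 3. Two Variants of Boosted Fitted Q-Iteration

After $K$ iterations, B-FQI has used $N=Kn$ transitions and holds a sum of $K$ truncated members of $\mathcal F$. Our first variant pools the same transitions and chooses all the terms jointly, in

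$$\mathcal H_K=\Big\{\beta_H\Big(\sum_{k=0}^{K-1}\beta_Hf_k\Big):f_k\in\mathcal F\Big\}.$$

For $Q,g\in\mathcal H_K$, $0<|\lambda|\le1/(4H)$ and $t\ge0$, define

$$\begin{aligned}
Q^\lambda&=Q+\lambda(3H^2-Q^2),\\
w&=\phi\Big(\frac NH\big[\operatorname{sign}(\lambda)(g-Q^\lambda)-t\big]\Big),\qquad \phi(u)=\min(1,u_+),\\
y_{Q,g,\lambda,t}&=w\cdot\big[\lambda(1-2\lambda Q)\tilde\varrho_Q-\lambda^2H\big].
\end{aligned}\tag{4}$$

The function $Q^\lambda$ is an envelope of $Q$, from above if $\lambda>0$ and from below otherwise. The weight $w$ selects the region where the competitor $g$ leaves this envelope. The variable $y$ measures whether the Bellman residual points toward $g$ in that region.

**Algorithm 1** Fully corrective B-FQI

> **Input:** $N$ transitions, number of terms $K$
>
> Let $\mathcal S(Q)=\sup_{g,\lambda,t}\mathbb E_N\big[y_{Q,g,\lambda,t}-y_{Q,g,\lambda,t}^2/6\big]$.
>
> Choose $\hat Q\in\mathcal H_K$ with $\mathcal S(\hat Q)\le\inf_{Q\in\mathcal H_K}\mathcal S(Q)+1/N$.
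>
> **return** $\hat Q$ and its greedy policy $\hat\pi$

The second variant remains stagewise, and holds each Bellman target fixed for $J$ boosting steps.

**Algorithm 2** Lagged B-FQI

> **Input:** $K$, $J$, $n$, and $Q_0=0$
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Set $h\leftarrow Q_k$.
> 2. Repeat $J$ times, each time with $n$ fresh transitions: let $f$ minimize $\mathbb E_n(\hat T^*Q_k-h-f)^2$ over $\beta_{2H}\mathcal F$, and set $h\leftarrow\beta_H(h+f)$.
> 3. Set $Q_{k+1}\leftarrow h$.
>
> **return** $Q_K$ and its greedy policy $\pi_K$

### 3.1. Remarks

Some change to B-FQI is necessary under the assumptions of (1). Consider the example of Tsitsiklis & Van Roy (1996): there are two equally weighted states, both lead to the second, rewards are zero, and $\mathcal F$ is spanned by $(1,2)$. Here $C^2=2$ and every $\varrho_k^*$ belongs to $\mathcal F$. Yet each exact B-FQI step multiplies an existing error by $6\gamma/5$.

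Algorithm 1 does not need to know $C$. It solves a minimax problem over ensembles, for which we do not claim an efficient method. Algorithm 2 needs only least-squares fits, but its guarantee relies on a weak learning assumption. It combines ordinary boosting (Friedman, 2001) with delayed targets (Mnih et al., 2015).

**Tournament comparison.** Testing a candidate on sets defined by itself and a competitor is the idea of Xie & Jiang (2021). Jia et al. (2024) relate such methods to the concentrability of aggregated MDPs. Weighted residual tests appear in Xie & Jiang (2020) and Zanette & Wainwright (2022). The quadratic envelope in (4) is our way of bringing the total-variance argument (Azar et al., 2013) into these tests.

## 4. Theoretical Analysis

Section 4.1 contains the deterministic part of the argument, and Section 4.2 adds the effect of sampling.

### 4.1. Error Propagation

The tests of Algorithm 1 control errors only on average over level sets. We therefore work with the following weak form of the inequality $U\le\gamma PMU+e$.

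**Definition 2.** Let $\mathcal U$ be a finite family of bounded nonnegative functions on $\mathcal X\times\mathcal A$, and let $Y=\gamma\max_{U\in\mathcal U}PMU$. For $b>0$, the family is *$b$-closed* if

$$\mathbb E(U-t)_+\le\mathbb E(Y-t)_++b\qquad\text{for all }U\in\mathcal U,\ t\ge0.$$

In particular, this holds if each $U\in\mathcal U$ satisfies $U\le Y+e$ for some $e\ge0$ with $\mathbb Ee\le b$.

**Theorem 1.** *Every member $U$ of a $b$-closed family satisfies $\mathbb EU\le\Lambda b$.*

*Proof.* Define

$$\Theta(t)=\mathbb E(Y-t)_++b,\qquad \ell(t)=\frac{(1-\gamma)t}{\gamma\Theta(t)},\qquad \Psi(u)=\mathbb E(c-u)_+.$$

The function $\Theta$ is continuous, nonincreasing, and equal to $b$ for large $t$. The function $\ell$ increases continuously from $0$ to $\infty$. The function $\Psi$ is nonnegative and nonincreasing, with $\Psi(|\mathcal A|)=\kappa$.

We split each $U\in\mathcal U$ at level $t$, as in the variational formula for conditional value-at-risk (Rockafellar & Uryasev, 2000). By (2),

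$$PMU\le t+PM(U-t)_+\le t+c\,\Theta(t).$$

Therefore $Y-t\le\gamma\Theta(t)(c-\ell(t))$. For $t'>t$ this gives

$$\Theta(t)-\Theta(t')=\mathbb E\min\{(Y-t)_+,t'-t\}\le\gamma\Theta(t)\Big[\Psi(\ell(t))-\Psi\Big(\frac{t'-\gamma t}{\gamma\Theta(t)}\Big)\Big].\tag{5}$$

Letting $t'\to\infty$, we obtain

$$\Theta(t)\big[1-\gamma\Psi(\ell(t))\big]\le b.\tag{6}$$

If $\Theta(t)\ge Hb$, we can instead choose $t'$ with $\Theta(t')=\Theta(t)/H$. The left side of (5) is then $\gamma\Theta(t)$. Moreover, $\ell(t')=t'/(\gamma\Theta(t))$ is at least the argument of the last $\Psi$ in (5). Hence

$$\Psi(\ell(t'))\le\Psi(\ell(t))-1.\tag{7}$$

Start from the point $t_0$ with $\ell(t_0)=|\mathcal A|$, and repeat the step $t\mapsto t'$ as long as $\Theta(t)\ge Hb$. By (7), the procedure stops after $j\le\lfloor\kappa\rfloor$ steps, at a point $t_j$ with $\Theta(t_0)=H^j\Theta(t_j)$ and $\Theta(t_j)<Hb$.

If $j<\lfloor\kappa\rfloor$, then $\Theta(t_0)\le H^{\lfloor\kappa\rfloor}b$. If $j=\lfloor\kappa\rfloor$, then $\Psi(\ell(t_j))\le\{\kappa\}$, and (6) bounds $\Theta(t_j)$. In both cases,

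$$\Theta(t_0)\le\frac{H^{\lfloor\kappa\rfloor}b}{1-\gamma\{\kappa\}}.$$

Finally, since $1+\gamma H=H$,

$$\mathbb EU\le t_0+\Theta(t_0)=(1+\gamma H|\mathcal A|)\,\Theta(t_0)\le|\mathcal A|H\,\Theta(t_0).\qquad\square$$

Passing from values to policies does not cost a second factor $\Lambda$.

**Lemma 2.** *Suppose that $|Q-Q^*|\le\tau+U_1+\dots+U_p$, where $\tau\ge0$ is a constant and each $U_i$ belongs to a $b$-closed family. If $\pi$ is greedy w.r.t. $Q$, then*

$$\|Q^*-Q^\pi\|_{1,\mu}\le2H\tau+6p(\kappa+3)H\Lambda b.$$

*Proof.* The loss $Z=Q^*-Q^\pi$ satisfies $0\le Z\le\gamma PMZ+2\gamma PM|Q-Q^*|$. Iterating and using subadditivity,

$$Z\le2H\tau+2\sum_{i=1}^p\sum_{k\ge1}(\gamma PM)^kU_i.$$

Define $\gamma'>\gamma$ by $1-\gamma'=(1-\gamma)\frac{\kappa+2}{\kappa+3}$. Replacing $\gamma$ by $\gamma'$ in (3) multiplies $\Lambda$ by at most $(1+\frac1{\kappa+2})^{\lfloor\kappa\rfloor+2}\le3$.

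Add the functions $(\gamma'PM)^jU_i$, $1\le j\le k$, to the family of $U_i$. The enlarged family is $b$-closed for the discount $\gamma'$. Theorem 1 then gives $\mathbb E(\gamma PM)^kU_i\le3(\gamma/\gamma')^k\Lambda b$. The claim follows from $\sum_{k\ge1}(\gamma/\gamma')^k\le(\kappa+3)H$. □

We can now bound the propagation of regression errors.

**Theorem 3.** *Let $Q_0,\dots,Q_K$ be bounded functions with $Q_{k+1}=T^*Q_k-\epsilon_k$ and $\|\epsilon_k\|_\mu\le\bar\epsilon$ for $k<K$. Then*

$$\|Q_K-(T^*)^KQ_0\|_\mu\le\sqrt{H\Lambda}\;\bar\epsilon.\tag{8}$$

*If $Q_0=0$ and $\pi_K$ is greedy w.r.t. $Q_K$, then also*

$$\inf_{f\in\mathcal F}\|f-\varrho_{Q_K}\|_\mu\le\inf_{f\in\mathcal F}\|f-\varrho_K^*\|_\mu+(1+L)\sqrt{H\Lambda}\;\bar\epsilon,\tag{9}$$

$$\|Q^*-Q^{\pi_K}\|_{1,\mu}\le2\gamma^KH^2+3(\kappa+3)H\sqrt{H\Lambda}\;\bar\epsilon.\tag{10}$$

*Proof.* We may assume $\bar\epsilon>0$. Let $D_k=|Q_k-(T^*)^kQ_0|$, so that $D_0=0$ and $D_{k+1}\le\gamma PMD_k+|\epsilon_k|$. By convexity,

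$$D_{k+1}^2\le\gamma PM(D_k^2)+H\epsilon_k^2.$$

The family $\{D_k^2\}_{k\le K}$ is thus $H\bar\epsilon^2$-closed, and Theorem 1 gives (8). Inequality (9) follows because $T^*-I$ is $(1+L)$-Lipschitz.

For (10), let $\tau=\sqrt{H\Lambda}\,\bar\epsilon$ and $U_k=(D_k-\tau)_+$. Then $U_{k+1}\le\gamma PMU_k+(|\epsilon_k|-\tau/H)_+$, so $\{U_k\}_{k\le K}$ is $b$-closed with $b=H\bar\epsilon^2/(4\tau)$. Apply Lemma 2 to $|Q_K-Q^*|\le\gamma^KH+\tau+U_K$. □

Theorem 3 applies to B-FQI as it stands. Using (9) in the derivation of (1) replaces the middle term by $4(1+L)^2H\Lambda\max_{j<k}\|\epsilon_j\|_\mu^2$, whose coefficient does not depend on $k$. Inequality (10) needs no multi-step concentrability assumption. The requirement $L<1$ can also be dropped from the convergence result.

**Corollary 4.** *Let $Q_{k+1}=Q_k+S\varrho_{Q_k}$ be bounded iterates, where $\|u-Su\|_\mu\le\chi\|u\|_\mu$ for all bounded $u$. If $\vartheta=\chi(1+L)\sqrt{H\Lambda}<1$, then $\|Q_k-Q^*\|_\mu\to0$.*

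*Proof.* Let $d_k=\|Q_k-Q^*\|_\mu$, so that $\|\epsilon_k\|_\mu\le\chi(1+L)d_k$. Applying (8) from iteration $j$ gives

$$d_k\le\gamma^{k-j}\|Q_j-Q^*\|_\infty+\vartheta\max_{j\le i<k}d_i.$$

The case $j=0$ shows that $(d_k)$ is bounded. Letting $k\to\infty$ and then $j\to\infty$ gives $\limsup d_k\le\vartheta\limsup d_k$. □

### 4.2. Finite-Sample Error Analysis

Both algorithms are analyzed through one deviation inequality. It is proved in Appendix A by offset symmetrization (Liang et al., 2015).

**Lemma 5.** *Let $\mathcal Y$ be a class of $[-1,1]$-valued functions of a transition. Suppose that its restriction to any $2N$ transitions has a $1/N$-cover in supremum norm of size at most $\mathcal N$. Let $\zeta=(20\log(2\mathcal N/\delta)+4)/N$. With probability at least $1-\delta$, every $y\in\mathcal Y$ satisfies*

$$\mathbb E[y-y^2/3]-\zeta\le\mathbb E_N[y-y^2/6]\le\mathbb Ey+\zeta.$$

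The following theorem is our main result.

**Theorem 6.** *Let $(\hat Q,\hat\pi)$ be the output of Algorithm 1, let $\delta\in(0,1)$, and define*

$$\mathcal E=\sqrt{H\Lambda}\inf_{g\in\mathcal H_K}\|\varrho_g\|_\mu+H\sqrt{\Lambda\,\frac{KV\log(2KN|\mathcal A|)+\log(1/\delta)}N}.$$

*With probability at least $1-\delta$,*

$$\|\hat Q-Q^*\|_{1,\mu}\lesssim\mathcal E,\qquad\|\hat Q-Q^*\|_\mu\lesssim\mathcal E\sqrt{\log(2N)},\qquad\|Q^*-Q^{\hat\pi}\|_{1,\mu}\lesssim(\kappa+1)H\mathcal E.$$

*Moreover,*

$$\inf_{g\in\mathcal H_K}\|\varrho_g\|_\mu\le\min\Big\{(1+L)\inf_{g\in\mathcal H_K}\|g-Q^*\|_\mu,\ \ \gamma^K+(1+L)\sum_{k<K}\inf_{f\in\mathcal F}\|f-\varrho_k^*\|_\mu\Big\}.\tag{11}$$

*Proof.* **The envelopes.** Fix $Q\in\mathcal H_K$ and $0<|\lambda|\le1/(4H)$. Write $v=MQ(X')$, $\tilde\varrho=\tilde\varrho_Q$ and $\psi=\lambda(1-2\lambda Q)\tilde\varrho-\lambda^2H$. The map $q\mapsto q+\lambda(3H^2-q^2)$ is increasing on $[-H,H]$, so it commutes with $M$. Hence

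$$\hat T^*Q^\lambda-Q^\lambda=\tilde\varrho-3\lambda H+\lambda(Q^2-\gamma v^2).$$

By convexity, $(Q+\tilde\varrho)^2=(R+\gamma v)^2\le H+\gamma v^2$. Therefore

$$\lambda(\hat T^*Q^\lambda-Q^\lambda)\le\psi-\lambda^2(\tilde\varrho^2+H).$$

We have $|\psi|\le|\lambda|(\frac32|\tilde\varrho|+\frac14)$ and $|\tilde\varrho|\le2H$. These imply $|\psi|\le1$ and $\psi^2\le3\lambda^2(\tilde\varrho^2+H)$. Since $y=w\psi$ and $0\le w\le1$, we conclude that

$$w\,\lambda(\hat T^*Q^\lambda-Q^\lambda)\le y-y^2/3.\tag{12}$$

**The tests.** Apply Lemma 5 to the class of all variables $y$ in (4). By the covering bound in Appendix A,

$$\frac1N\le\zeta\lesssim\frac{KV\log(2KN|\mathcal A|)+\log(1/\delta)}N.$$

We work on the event of that lemma. Fix any $g\in\mathcal H_K$, and set $\eta^2=\|\varrho_g\|_\mu^2/H+3\zeta$. Every test $y$ of the candidate $g$ satisfies

$$\mathbb Ey\le\mathbb E\big(\tfrac32|\lambda||\varrho_g|-\lambda^2H\big)_+\le\|\varrho_g\|_\mu^2/H.$$

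Thus $\mathcal S(\hat Q)\le\mathcal S(g)+1/N\le\|\varrho_g\|_\mu^2/H+2\zeta$. By (12) and the lower bound in Lemma 5, every test of $\hat Q$ satisfies

$$\mathbb E\big[w\,\lambda(T^*\hat Q^\lambda-\hat Q^\lambda)\big]\le\eta^2.\tag{13}$$

**Three closed families.** Now let $0<\lambda\le1/(4H)$ and $s\in\{-1,1\}$. Define $W_s=s(g-\hat Q^{s\lambda})-\lambda H^2$ and $U_s=(W_s)_+$. Adding and subtracting $T^*g$ and $T^*\hat Q^{s\lambda}$ gives

$$W_s\le\gamma PMU_s+(|\varrho_g|-\lambda H)+s(T^*\hat Q^{s\lambda}-\hat Q^{s\lambda}).$$

For $t\ge0$, the weight $w=\phi(N(W_s-t)/H)$ is of the form (4), with parameter $s\lambda$ and threshold $t+\lambda H^2$. It satisfies $(W_s-t)_+\le w(W_s-t)+H/(4N)$. Combining these facts with (13),

$$\mathbb E(U_s-t)_+\le\mathbb E(\gamma PMU_s-t)_++\frac{\|\varrho_g\|_\mu^2}{4\lambda H}+\frac{\eta^2}\lambda+\frac H{4N}.$$

The last three terms sum to at most $b=2\eta^2/\lambda$, so $\{U_s\}$ is $b$-closed.

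The function $U_0=(|g-Q^*|-\lambda H^2)_+$ satisfies $U_0\le\gamma PMU_0+(|\varrho_g|-\lambda H)_+$, so $\{U_0\}$ is $b$-closed too. Since $|\hat Q^{s\lambda}-\hat Q|\le3\lambda H^2$,

$$D:=|\hat Q-Q^*|\le5\lambda H^2+U_{-1}+U_0+U_1.\tag{14}$$

By Theorem 1, $\mathbb E[U_{-1}+U_0+U_1]\le6\Lambda\eta^2/\lambda$.

**Choice of $\lambda$.** Let $\varepsilon=H\eta\sqrt\Lambda$. If $\varepsilon>H/4$, all three errors are at most $2H\le8\varepsilon$. Otherwise take $\lambda=\varepsilon/H^2$. Then (14) gives $\mathbb ED\le11\varepsilon$, and Lemma 2 gives $\|Q^*-Q^{\hat\pi}\|_{1,\mu}\lesssim(\kappa+1)H\varepsilon$.

For $0<t\le2H$, the choice $\lambda=t/(8H^2)$ in (14) gives $\mathbb E(D-t)_+\le48\varepsilon^2/t$. Splitting the following integral at $\varepsilon$,

$$\mathbb ED^2=2\int_0^{2H}\mathbb E(D-t)_+\,dt\le22\varepsilon^2+96\varepsilon^2\log(2H/\varepsilon),$$

where $2H/\varepsilon\le2\sqrt N$. Taking the infimum over $g$ proves the three bounds.

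**Approximation error.** Both bounds in (11) use the fact that $T^*-I$ is $(1+L)$-Lipschitz. For the first, compare $g$ with $Q^*$. For the second, compare $g=\beta_H(\sum_k\beta_Hf_k)$ with $(T^*)^K0=\sum_{k<K}\varrho_k^*$, whose residual is at most $\gamma^K$. The truncations can only reduce the distances involved. □

Like (1), the bound has an approximation term and an estimation term, but it involves no recursion. With the sample size $N=Kn$ of B-FQI, the estimation term is $\tilde O(H\sqrt{\Lambda V/n})$. By (11), the approximation term is controlled by the same quantities as in (1). It also vanishes whenever $Q^*$ alone belongs to $\mathcal H_K$.

**Remark: bounded density ratios.** If $c$ is bounded, take $t=\sup Y$ in the proof of Theorem 1. Then $\Theta(t)=b$, so $t\le\gamma t+\gamma b\sup c$ and $\mathbb EU\le t+b\le Hb\sup c$. The two bounds on $\hat Q$ therefore also hold with $H\sup c$ in place of $\Lambda$.

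We now turn to Algorithm 2.

**Assumption 1.** (Weak learning) There are $\theta\in(0,1]$ and $\alpha\ge0$ such that every residual $u=T^*Q_k-h$ that Algorithm 2 can encounter satisfies

$$\inf_{f\in\mathcal F}\|f-u\|_\mu^2\le(1-\theta)\|u\|_\mu^2+\theta\alpha^2.$$

The bounded-operator assumption of Tosatto et al. (2017), with any $\chi<1$, implies this with $\theta=1-\chi^2$ and $\alpha=0$.

**Theorem 7.** *Under Assumption 1, run Algorithm 2 with $n\ge2$ and $J=\lceil2\theta^{-1}\log n\rceil$. With probability at least $1-\delta$,*

$$\|Q_K-Q^*\|_\mu\le\gamma^KH+\sqrt{H\Lambda}\;\bar\epsilon,\qquad\text{where}\quad\bar\epsilon\lesssim\alpha+\frac H\theta\sqrt{\frac{V\log n+\log(KJ/\delta)}n},$$

*and (10) holds with the same $\bar\epsilon$.*

The proof is in Appendix A.

## 5. Worst-Case Results

The exponent of $H$ in our bounds grows with $C^2$. We show on chain MDPs that every algorithm pays this price. Part (b) hides a random subset in a large state space, following Foster et al. (2022). See Amortila et al. (2023) for related lower bounds on approximation factors.

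**Theorem 8.** *Fix $|\mathcal A|$, integers $m,N\ge1$ and $H\ge4$, and let $\Lambda_m=|\mathcal A|H^{m+1}$. In each case below there is a family of finite MDPs with a common, known $\mu$ and a known class $\mathcal F$ of three functions. For every algorithm using $N$ transitions, the stated inequality holds with probability at least $1/4$ on some member of the family.*

*(a) The family has $\kappa\le m$ and $Q^*\in\mathcal F$, and*

$$\|\hat Q-Q^*\|_{1,\mu}\ge\frac{3^{-m}}{256}H\min\big\{1,\sqrt{\Lambda_m/N}\big\}.$$

*(b) For any given $0<\alpha\le\frac14\sqrt{H/\Lambda_m}$, the family has $\kappa\le m+\frac12$ and $\min_{f\in\mathcal F}\|f-Q^*\|_\mu\le\alpha$, and*

$$\|\hat Q-Q^*\|_{1,\mu}\ge\frac{3^{-m}}8\sqrt{H\Lambda_m}\;\alpha.$$

*(c) For $|\mathcal A|\ge2$, the family has $\kappa\le m+1$ and $Q^*\in\mathcal F$, and the loss $\|Q^*-Q^{\hat\pi}\|_{1,\mu}$ of the returned stationary policy is at least the bound in (a).*

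*Proof.* **The chain.** The states are $0,\dots,m$, with $\nu(\{j,\dots,m\})=H^{-j}$, and $\pi_b$ is uniform. One action is called *forward*. At $j<m$, it draws the next state from $\nu$ conditioned on $\{j,\dots,m\}$. All other actions *reset*, drawing the next state from $\nu$. These transitions have zero reward.

The reset pairs contribute $|\mathcal A|-1$ to $\mathbb Ec$, and each forward pair with $j<m$ contributes $\gamma\le1$.

Let $q$ be the maximum over policies of the expectation of $\gamma^\sigma$, where $\sigma$ is the time needed to reach $m$ from $0$. The forward action leaves a state $j<m$ with probability $1-\gamma$, so the expected discount at the departure time is $\gamma/(1+\gamma)\in[\frac13,\frac12]$. All actions coincide at state $0$. Hence $3^{-m}\le q\le\frac12$. A reset from any state has the same value as state $0$, and $\nu(0)\ge\frac12$.

**(a)** At $m$, let the forward action pay $1$, move to $0$ with probability $p$, and otherwise stay. It contributes at most $1$ to $\mathbb Ec$, so $\kappa\le m$. This action is optimal at $m$. The optimal values at $m$ and $0$ are $v(p)$ and $qv(p)$, where

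$$v(p)=\frac1{1-\gamma+\gamma p(1-q)},\qquad v(p)-v(p')\ge\frac{(p'-p)H^2}{16}\quad\text{for }p\le p'\le\frac1H.$$

Let $x=\frac12\min\{1,\sqrt{\Lambda_m/N}\}$, $p_0=1/(2H)$ and $p_1=(1+x)/(2H)$. Let $\mathcal F$ contain $0$ and the two optimal action-value functions. These two functions are at $L_1(\mu)$-distance at least $3^{-m}xH/64$.

The informative pair has mass $H^{-m}/|\mathcal A|$, and the Kullback–Leibler divergence between its two transition laws is at most $x^2/H$. The divergence between the datasets is thus at most $Nx^2/\Lambda_m\le\frac14$. By Pinsker's inequality their total variation distance is at most $\frac12$. Le Cam's two-point argument gives the claim.

**(b)** Split state $m$ into an even number $N_0$ of equally weighted points, carrying uniformly random balanced signs $\xi_i\in\{-1,1\}$. Let $x=2\alpha\sqrt{\Lambda_m/H}\le\frac12$ and $\omega\in\{-1,1\}$. At point $i$, the forward action pays $(1+x\xi_i)/2$ and moves to point $j$ with probability $(1+\omega\xi_j/2)/N_0$. These pairs contribute $\frac32$ to $\mathbb Ec$, so $\kappa\le m+\frac12$.

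Always moving forward from point $i$ has value $u_\omega+x\xi_i/2$, where

$$u_\omega=\tfrac12+\tfrac12\gamma H(1+\omega x/2).$$

The block is entered uniformly, so a reset is worth $qu_\omega\le u_\omega/2$, and moving forward is optimal. Let $g_\omega$ be $Q^*$ with the terms $x\xi_i/2$ removed. It does not depend on $\xi$, and $\|g_\omega-Q^*\|_\mu=\alpha$. Take $\mathcal F=\{0,g_{-1},g_1\}$. The two possible values of state $0$ differ by at least $3^{-m}Hx/4$.

The dataset contains at most $2N$ points of the block. Given their signs, couple them with draws without replacement. The coupling fails with probability at most $4N^2/N_0$. Without replacement, and averaging over $\xi$, the labels are uniformly random distinct points, independent of the signs. Rewards reveal only the signs of starting points, whose law does not depend on $\omega$.

For $N_0\ge16N^2$, the two averaged laws of the dataset are therefore within total variation $\frac12$. Le Cam's argument, applied to the values at state $0$, gives error at least $3^{-m}Hx/16$ with probability at least $\frac14$ for some $(\omega,\xi)$. This is the stated bound.

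**(c)** Modify (a) by giving state $m$ two forward actions, with exit probabilities $p_0$ and $p_1$ in unknown order. Then $\kappa\le m+1$, and the divergence between the two datasets is at most $\frac12$. In one of the two MDPs, with probability at least $\frac14$, the returned policy therefore gives the better action weight at most $\frac12$.

Let $u$ be the value of such a policy at $m$. Its value at $0$ is at most $qu$. A forward action with exit probability $p$ is worth at most $1+\gamma(1-p(1-q))u$. A reset is worth at most $u/2$, which is below this bound for $p=p_1$. Hence $u\le v((p_0+p_1)/2)$. The loss at state $0$ is then at least $3^{-m}xH/64$, and the claim follows. □

For $\kappa\le m+\frac12$ we have $\Lambda\le2\Lambda_m$. Parts (a) and (b) thus match the two terms of $\mathcal E$ in their dependence on $H$, $N$ and the approximation error, up to logarithms.

In particular, fix $|\mathcal A|$, the capacity $KV$ and a bound $\kappa\ge1$. The minimax sample complexity of estimating a realizable $Q^*$ to small error $\varepsilon$ is

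$$\tilde\Theta\big(H^{\lfloor\kappa\rfloor+3}/\varepsilon^2\big).$$

## 6. Conclusion and Future Works

A finite one-step concentrability coefficient is enough for polynomial error propagation. Under this assumption alone, a fully corrective additive model estimates $Q^*$ with the optimal horizon exponent. With a weak learner of any positive edge, delaying the targets of B-FQI also gives a polynomial bound.

Two questions remain open. For the policy loss, with $\kappa\ge2$ and at least two actions, our results place the horizon exponent of the sample complexity between $\lfloor\kappa\rfloor+2$ and $\lfloor\kappa\rfloor+5$, but do not determine it. It would also be useful to identify function spaces for which Algorithm 1 can be run efficiently.

## A. Proofs of Section 4.2

**Proof of Lemma 5.** Let $y_i$ and $y_i'$ be the values of $y$ on the sample and on an independent copy. Each of the differences

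$$(y_i'-y_i'^2/3)-(y_i-y_i^2/6)\qquad\text{and}\qquad(y_i-y_i^2/6)-y_i'$$

has the form $h(y_i')-h(y_i)-(y_i^2+y_i'^2)/12$. In the first case $h(u)=u-u^2/4$, and in the second $h(u)=-u+u^2/12$. On $[-1,1]$, both functions are $\frac32$-Lipschitz and satisfy $|h(u)|\le\frac54|u|$.

Let $\Delta$ be the supremum over $\mathcal Y$ of either $\mathbb E[y-y^2/3]-\mathbb E_N[y-y^2/6]$ or $\mathbb E_N[y-y^2/6]-\mathbb Ey$. By Jensen's inequality and exchangeability, the expectation of $e^{N\Delta/20}$ is at most that of

$$\sup_{y\in\mathcal Y}\exp\Big(\frac1{20}\sum_{i=1}^N\Big[\sigma_i\big(h(y_i')-h(y_i)\big)-\frac{y_i^2+y_i'^2}{12}\Big]\Big),$$

where the $\sigma_i$ are independent uniform signs.

Condition on both samples and pass to the cover, whose elements we may take in $[-1,1]^{2N}$. This changes the sum by at most $4$. For each element of the cover, the expectation over the signs is at most $1$, because

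$$\cosh(u/20)\le e^{u^2/800},\qquad \big(h(y_i')-h(y_i)\big)^2\le\tfrac{25}8(y_i^2+y_i'^2),\qquad \tfrac{25}{6400}\le\tfrac1{240}.$$

The expectation of $e^{N\Delta/20}$ is therefore at most $e^{1/5}\mathcal N$. Markov's inequality and a union bound over the two deviations complete the proof. □

**Covering numbers.** Fix $p$ state-action pairs and $0<\tau\le1$. Compare the values of $f\in\mathcal F$ at these pairs with a grid of step $\tau B$ in $[-B,B]$. By Sauer's lemma there are at most $(3p/\tau+1)^V$ patterns. Hence $\beta_B\mathcal F$ has a cover of this size, at accuracy $\tau B$, on these pairs.

In (4) we may restrict to $t\le3H$, since $w=0$ for $t\ge3H$. For each sign of $\lambda$, the variable $y$ is an $O(N)$-Lipschitz function, in supremum norm, of the following bounded quantities:

- the parameters $\lambda H$ and $t/H$;
- the values of $Q/H$ and $g/H$ at $(X,A)$;
- the values of $Q/H$ at the pairs $(X',a)$, $a\in\mathcal A$.

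On $2N$ transitions, it thus suffices to cover each of the $2K$ terms of $Q$ and $g$ on $p=2N(|\mathcal A|+1)$ pairs, with $\tau$ of order $1/(KN^2)$, and to discretize the two parameters. This gives $\log\mathcal N\lesssim KV\log(2KN|\mathcal A|)$.

**Proof of Theorem 7.** Consider one boosting step, conditionally on the past. The label $\tilde u=\hat T^*Q_k-h$ and its conditional mean $u$ lie in $[-2H,2H]$. For $f\in\beta_{2H}\mathcal F$, let $l_f=(f-\tilde u)^2-(u-\tilde u)^2$. Then

$$\mathbb El_f=\|f-u\|_\mu^2,\qquad|l_f|\le16H^2,\qquad\mathbb El_f^2\le64H^2\,\mathbb El_f.$$

Apply the first inequality of Lemma 5 to the variables $\pm\theta l_f/(256H^2)$, with sample size $n$ and failure probability $\delta/(KJ)$. By the covering bound above, $\zeta\lesssim(V\log n+\log(KJ/\delta))/n$. We obtain, for all $f$,

$$|\mathbb El_f-\mathbb E_nl_f|\le\frac\theta{12}\mathbb El_f+\frac{256H^2\zeta}\theta.$$

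The least-squares fit $\hat f$ therefore satisfies

$$\|\hat f-u\|_\mu^2\le(1+\theta/2)\inf_{f\in\beta_{2H}\mathcal F}\|f-u\|_\mu^2+600H^2\zeta/\theta.$$

Truncating $f$ at $2H$ does not increase its distance from $u$, and truncating $h+\hat f$ at $H$ does not increase its distance from $T^*Q_k$. Let $e_j$ be the value of $\|T^*Q_k-h\|_\mu^2$ after $j$ steps. Assumption 1 gives

$$e_{j+1}\le(1-\theta/2)e_j+\tfrac32\theta\alpha^2+600H^2\zeta/\theta.$$

Since $e_0\le4H^2$ and $(1-\theta/2)^J\le1/n$,

$$\|\epsilon_k\|_\mu^2=e_J\le4H^2/n+3\alpha^2+1200H^2\zeta/\theta^2.$$

A union bound covers all $KJ$ steps. The claims follow from Theorem 3 and $\|(T^*)^K0-Q^*\|_\infty\le\gamma^KH$. □
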